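# Federated Reinforcement Learning with General Function Approximation and Any Fraction of Adversarial Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents who explore a common environment from an arbitrary finite class $\mathcal P$, while an adaptive adversary controls a fraction $\varepsilon$ of them. For every class, every $\varepsilon\in(0,0.99]$ and every $M\ge\log|\mathcal P|/\varepsilon^2$, we characterize the best attainable accuracy by a clipped decision-estimation coefficient. The upper and lower bounds match up to a universal constant factor in the number $T$ of episodes per agent and an additive $\varepsilon/(7\sqrt T)$. No honest majority is needed. Up to the same losses, whatever any population can learn with unlimited communication under 1% corruption, $\log|\mathcal P|$ agents can learn under 99% corruption, each sending one message. For Bellman rank $d$ we derive explicit rates, lower bounds against non-adaptive adversaries, and a model-free algorithm that only needs a class containing $Q^*$.

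## I. Introduction

Reinforcement learning (RL) in large state spaces requires both exploration and function approximation, and each is costly in samples. Federated RL tries to divide these costs among many agents. An agent who relies on others, however, can be misled by them.

Maity and Mitra [1] asked how much of the benefit of collaboration survives when some agents are adversarial. For tabular Q-learning with a generative model and a fixed discount factor, they obtained error $\tilde O(1/\sqrt{MT}+\sqrt{\varepsilon/T})$. They left open lower bounds, Markov sampling and function approximation. Their sequel [2] treats the first two and improves the corruption term to $\tilde O(\varepsilon/\sqrt T)$. Both papers assume a tabular model, data that cover it, and an honest majority.

**The Setting.** We remove all three assumptions. The environment belongs to an arbitrary finite class $\mathcal P$, each agent explores for $T$ episodes, and any fraction $\varepsilon<1$ of the agents may be corrupted. The honest agents want near-optimal policies.

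*Which part of the cost of learning can be shared with untrusted agents, and which part must each agent pay alone?*

A single learner pays an exploration cost, measured by the decision-estimation coefficient (DEC), times an estimation cost of at most $\log|\mathcal P|$ [3], [4]. We show that for every fixed $\varepsilon\in(0,1)$, the estimation cost can be shared completely, while the exploration cost can be reduced only by a constant factor.

• **Algorithmic Contributions.** In our protocol, `Relay`, each agent in turn improves a shared distribution over hypotheses, and the server averages the result with the previous distribution. The server uses no robust estimator.

• **Theoretical Contributions.** Theorems 1 and 2 give matching bounds for every class once $M\ge\log|\mathcal P|/\varepsilon^2$. The $\log|\mathcal P|$ gap of the single-agent theory is absent. For Bellman rank $d$, horizon $H$ and $T\ge d$, Theorem 3 gives the error bound

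$$O\left(H\sqrt{\frac{d\log|\mathcal P|}{(1-\varepsilon)MT}}+H\varepsilon\sqrt{\frac dT\log\frac e{1-\varepsilon}}\right).$$

The speedup is linear in the number of honest agents. The corruption term depends on neither the number of states nor the size of the class. Theorem 4 is a model-free counterpart.

**Related Work.**

• **Adversarial Agents in RL.** Besides [1], [2], there are results for online tabular RL [5], linear bandits [6] and tabular contextual bandits [7], all with an honest majority. Kwon et al. [7] hide a signal by mixing honest and adversarial agents. Our Lemma 4 is an online version of that idea for arbitrary environments.

• **Decision-Estimation Coefficients.** The DEC, the rule that turns an estimate into an exploration policy, and DEC bounds by posterior sampling come from [3], [4]. Lemma 5 adapts a comparison between quantile and constrained DECs from [8]. Chen and Rakhlin [9] extend the DEC to a single learner with contaminated observations. There, contamination acts on individual rounds. Here it acts on agents.

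• **Learning with Dishonest Majorities.** Dishonest majorities have been studied for multi-armed bandits [10] and full-information prediction [11]. Christiano [11] pays for them with the entropy of the honest set, and Lemma 2 uses the same accounting. Our server update is the Soft-Bayes update [12]. Clipped likelihood ratios go back to Huber [13]. Theorem 4 builds on OLIVE [14], with the Q-type Bellman rank of [15].

## II. Background and Problem Formulation

Logarithms are natural, and $c,C$ denote positive universal constants.

**Environment Model.** Let $\Pi$ be a set of policies and $\mathcal O$ a set of episode outcomes. Both are finite, and no bound depends on their sizes. Each outcome includes a total reward in $[0,1]$. An environment $P$ assigns to each policy $\pi$ a distribution $P(\pi)$ on $\mathcal O$. This covers bandits, episodic MDPs and partially observed MDPs.

Let $J_P(\pi)$ be the expected reward and $J_P^*=\max_\pi J_P(\pi)$. Extend $J_P$ linearly to distributions $p$ on $\Pi$, and put $\mathrm{gap}_P(p)=J_P^*-J_P(p)$. The true environment $P^*$ lies in a known finite class $\mathcal P$ with $|\mathcal P|\ge2$.

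**Our Setting.** Each of $M$ agents plays $T$ episodes in $P^*$, with fresh randomness in each episode. A protocol may be randomized and may interleave episodes and messages arbitrarily. After the interaction ends, each agent chooses a distribution on $\Pi$ as its output. A common output computed by the server is a special case.

**Corruption Model.** The adversary knows $P^*$ and the protocol, and sees every observation and coin as it is generated. At any time during the interaction it may take permanent control of an agent, up to $\varepsilon M$ agents in total. It cannot retract messages already sent. Let $\mathcal G$ be the set of *honest* agents, those never corrupted. An adversary is *static* if it chooses the corrupted set in advance.

**Problem 1.** A protocol has *accuracy* $\eta$ if, for every $P^*\in\mathcal P$ and every adversary, the output of a uniformly random honest agent has gap at most $\eta$ with probability at least $0.9$. Determine the infimum $\mathfrak R(M,T,\varepsilon)$ of the attainable accuracies.

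**The Clipped DEC.** For distributions $\mu,\nu$ on $\mathcal O$, let $\xi=(\mu-\nu)/(\mu+\nu)$, with $0/0=0$. For $\lambda>0$, define

$$D_\lambda(\mu,\nu)=\sum_{o}(\mu(o)+\nu(o))\min\{\xi(o)^2,\ \lambda|\xi(o)|\}.\tag{1}$$

Write $D^q_\lambda(P,\bar P)=\mathbb E_{\pi\sim q}D_\lambda(P(\pi),\bar P(\pi))$, and set

$$\mathsf{dec}(\lambda,T)=\sup_{\bar P\in\mathrm{conv}(\mathcal P)}\ \min_{p,q}\ \max_{P\in\mathcal P}\Big\{\mathrm{gap}_P(p):\ D^q_\lambda(P,\bar P)\le\lambda^2/T\Big\}.\tag{2}$$

Here $p,q$ are distributions on $\Pi$, and an empty maximum is $0$. The minimum is attained because $q$ only selects one of finitely many subsets of $\mathcal P$. In words, $p$ must be good for every environment that exploring with $q$ fails to separate from the reference $\bar P$.

For $\lambda\ge1$, $D_\lambda=D_1$ is within a factor of two of $\sum(\sqrt\mu-\sqrt\nu)^2$. Then (2) is the constrained PAC DEC of [4], up to a constant in its radius $\lambda/\sqrt T$.

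As $\lambda$ grows, $D_\lambda/\lambda^2$ is nonincreasing and $D_\lambda$ is nondecreasing. Hence $\mathsf{dec}$ is nondecreasing in $\lambda$, nonincreasing in $T$, and

$$\mathsf{dec}(b\lambda,b^2T)\le\mathsf{dec}(\lambda,T)\qquad(b\ge1).\tag{3}$$

**Value Function Approximation.** Consider an MDP with horizon $H$, a fixed initial state $s_1$, and nonnegative rewards of total at most $1$. Let $\mathcal F$ be a finite class of Q-functions $f=(f_1,\dots,f_H)$ with values in $[0,1]$, and put $f_{H+1}=0$. Let $\pi_f$ be the greedy policy and $V_f=\max_af_1(s_1,a)$. Define

$$\ell_f=\sum_{h=1}^H\Big[f_h(s_h,a_h)-r_h-\max_af_{h+1}(s_{h+1},a)\Big]\in[-H,1],\qquad \mathcal E(g,f)=\mathbb E^{\pi_g}\ell_f .$$

The Bellman equation and telescoping give

$$\mathcal E(g,Q^*)=0,\qquad\mathcal E(f,f)=V_f-J(\pi_f).\tag{4}$$

The *Bellman rank* is the rank of the matrix $\mathcal E$. For a linear MDP of dimension $d_0$ and linear $\mathcal F$, it is at most $d_0H$. A class $\mathcal P$ has Bellman rank at most $d$ if each member does, with $\mathcal F=\{Q^*_P:P\in\mathcal P\}$.

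**Remark 1.** Our results concern samples and the number of messages. The algorithms store and send a weight for every hypothesis, and we make no claim of computational efficiency.

## III. Algorithm

**Structure of our Algorithm.** The server holds a probability vector $w_j$ on $\mathcal P$. Agent $j$ downloads it, learns locally, and uploads a probability vector $v_j$. The server sets

$$w_{j+1}=(1-\beta)w_j+\beta v_j.\tag{5}$$

A missing or invalid message is replaced by $w_j$. Since $v_j\ge0$, a corrupted agent cannot push the weight of the truth below $(1-\beta)w_j(P^*)$. An honest agent who fails to find a good policy will tend to raise that weight. The weight cannot exceed one, so few honest agents fail.

> **Algorithm 1: `Relay`.** Input: step size $\beta$, scale $\lambda$, a local rule.
>
> 1. Let $w_1$ be uniform on $\mathcal P$.
> 2. For $j=1,\dots,M$, agent $j$ sets $u_1=w_j$ and takes its turn:
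>    - For $t=1,\dots,T$, let $\bar P_t=\sum_Pu_t(P)P$, and let $(p_t,q_t)$ attain the minimum in (2) for $\bar P_t$. Play $\pi_t\sim q_t$, observe $o_t$, and compute $u_{t+1}$ by the local rule.
>    - Upload $v_j$. The server applies (5).
> 3. After the last turn, each agent outputs its own $p_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

• **The Bayes Rule.** Set $u_{t+1}(P)\propto u_t(P)\,P(\pi_t)(o_t)$ and $v_j=u_{T+1}$.

• **The Clipped Rule.** When $\varepsilon$ is small, agents should amplify weak evidence, so that the server can use a small step size. Let $\chi$ be $\xi/\lambda$ clipped to $[-1,1]$, and put

$$\psi_{\mu,\nu}(o)=\chi(o)-\tfrac12\sum_{o'}(\mu(o')+\nu(o'))\chi(o').$$

The agent keeps scores, starting from $S_1\equiv0$. A hypothesis is *live* while $|S_t(P)|\le1/2$. Its score is frozen once this fails. Let $u_t$ be $w_j$ conditioned on the live hypotheses, or $w_j$ if there are none. For live $P$, set

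$$S_{t+1}(P)=S_t(P)+\tfrac18\,\mathbb E_{P'\sim u_t}\,\psi_{P(\pi_t),P'(\pi_t)}(o_t).$$

The message is $v_j(P)=w_j(P)(1+S_{T+1}(P))$. Since $|\psi|\le2$, we have $|S_t|\le3/4$. Since $\psi_{\mu,\nu}=-\psi_{\nu,\mu}$, we have $\sum_Pw_j(P)S_t(P)=0$. So $v_j$ is a probability vector.

• **Parameters.** Define

$$\sigma^2=\frac{\log|\mathcal P|}{(1-\varepsilon)M}+\varepsilon^2\log\frac e{1-\varepsilon},\qquad\Lambda=\frac{2\log|\mathcal P|+4}{(1-\varepsilon)M}+6\log\frac e{1-\varepsilon}.\tag{6}$$

Let $C_0=12000$. If $C_0\sigma\le1/2$, use the clipped rule with $\beta=\lambda=C_0\sigma$. Otherwise use the Bayes rule with $\beta=1-\varepsilon$ and $\lambda=\sqrt{10\Lambda}$. Constants are not optimized.

## IV. Main Results

**Theorem 1 (Upper Bound).** For every class $\mathcal P$, all $M,T\ge1$ and every $\varepsilon\in[0,1)$, `Relay` has accuracy $\mathsf{dec}(C\sigma,T)$.

**Theorem 2 (Lower Bound).** For every class $\mathcal P$, all $M,T\ge1$ and every $\varepsilon\in(0,1)$,

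$$\mathfrak R(M,T,\varepsilon)\ \ge\ \mathsf{dec}\Big(\frac\varepsilon{100},T\Big)-\frac\varepsilon{7\sqrt T}.$$

**Corollary 1 (Characterization).** There is a universal integer $C$ such that the following hold for every class and all $T,M'\ge1$.

(a) If $0<\varepsilon\le0.99$ and $M\ge\log|\mathcal P|/\varepsilon^2$, then

$$\mathfrak R(M,CT,\varepsilon)\le\mathsf{dec}\Big(\frac\varepsilon{100},T\Big)\le\mathfrak R(M',T,\varepsilon)+\frac\varepsilon{7\sqrt T}.$$

(b) If $M\ge\log|\mathcal P|$, then

$$\mathfrak R(M,CT,0.99)\le\mathfrak R(M',T,0.01)+\frac1{700\sqrt T}.$$

The corollary follows from the two theorems and (3), since $\sigma\le11\varepsilon$ in (a) and $\sigma\le11$ in (b).

**Theorem 3 (Explicit Rates).**

(a) If $\mathcal P$ has Bellman rank at most $d$ and $T\ge d\ge1$, then $\mathsf{dec}(\lambda,T)\le CH\lambda\sqrt{d/T}$. Hence `Relay` has accuracy $CH\sigma\sqrt{d/T}$.

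(b) Let $k\ge1$ and $a\ge2$ be integers, $d=ka$, and $0<\Delta\le1/4$. There is a class with $H=1$, Bellman rank at most $d$ and $|\mathcal P|=a^k$ on which no protocol has accuracy $\Delta/4$, even against static adversaries, in each of these cases:

1. $\Delta\le c\sqrt{dk/(\lceil(1-\varepsilon)M\rceil T)}$.
2. $\Delta\le c\sqrt{dk/T}$, $\ 2a^k\le1/(1-\varepsilon)$ and $M\ge1000a^k$.
3. $\Delta\le c\,\varepsilon\sqrt{d/(T\log^3(2MT))}$ and $a=k$.

**Theorem 4 (Model-Free Learning).** Suppose $Q^*\in\mathcal F$ and the Bellman rank is at most $d$, where $d\ge1$. No class of models is given. Let $\eta,\delta\in(0,1)$, $F\ge1$ and $K=\lceil Cd\log(2dH/\eta)\rceil$. There is a protocol with one message per agent and

$$T=O\left(\frac{K^2H^2}{\eta^2}\Big(\frac{\log|\mathcal F|}F+\log\frac{KM}\delta\Big)\right)$$

such that, with probability at least $1-\delta$, all but at most $F$ honest agents output an $\eta$-optimal policy. This holds however many agents are corrupted.

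The proofs are in Section V.

**Discussion.**

• **What Collaboration Buys.** The single-agent bounds of [4] correspond to $\lambda\asymp1$ from below and $\lambda\asymp\sqrt{\log|\mathcal P|}$ from above. With enough agents, both of ours have $\lambda\asymp\varepsilon$. Agents beyond $\log|\mathcal P|/\varepsilon^2$ and additional messages then gain only a constant factor. The additive term in Theorem 2 is of the order of the error in robustly evaluating one policy. It is smaller than the rate in Theorem 3 by a factor of order $H\sqrt d$.

• **Necessity of Each Term.** The three cases of Theorem 3(b) match, respectively, the statistical term, the growth as $\varepsilon\to1$, and the term $\varepsilon\sqrt{d/T}$. The first two lose a factor $\sqrt{\log a}$ and the third a power of $\log(2MT)$. We do not claim optimality in $H$. In Theorem 4, taking $F$ proportional to $(1-\varepsilon)M$ divides $\log|\mathcal F|$ by the number of honest agents.

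• **Static Adversaries.** All upper bounds apply to static adversaries. Theorem 2 needs adaptivity: in a multi-armed bandit with a static adversary, random assignment of arms makes the per-agent cost independent of the number of arms [7].

• **High Probability for All Agents.** Suppose `Relay` has accuracy $\eta>0$. Repeat it $O(\log(M/\delta))$ times and let the agents publish $p_1,\dots,p_T$. By Markov's inequality, each repetition has conditional probability at least $0.8$ of making a $(1-\varepsilon)/2$ fraction of all entries $\eta$-optimal. Each agent tests $O(1/(1-\varepsilon))$ random entries per repetition and keeps the best. With $\tilde O(1/((1-\varepsilon)\eta^2))$ test episodes each, all honest agents are then $2\eta$-optimal with probability $1-\delta$.

• **Taking Turns Is Unavoidable in General.** Let environments and policies be strings in $\{0,1\}^n$. An episode reveals the length of their common prefix, with reward $1$ only for a full match. Given a mixture $\bar P$, play the string obtained by following conditional majorities. Each mismatch outcome has probability at most $1/2$ under $\bar P$, so every other environment has $D_1\ge1/2$. Thus $\mathsf{dec}(\lambda,T)=0$ when $\lambda\ge1$ and $T>2\lambda^2$, and $M=n$ agents succeed with $T=O(1)$.

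On the other hand, for a uniformly random string, each episode shows its agent at most a geometric number of new bits. A parallel round therefore reveals $O(T+\log M)$ new bits in expectation. Any protocol matching Theorem 1 here needs $\Omega(M/\log M)$ rounds, even when $\varepsilon=0$.

## V. Analysis

In the upper bounds, we generate agent $j$'s entire honest run from $w_j$ at the start of its turn, whether or not it is corrupted. Showing this run to the adversary only helps the adversary. An honest agent's message and output come from this run.

**Lemma 1 (The Clipped Divergence).**

(a) $\|\mu-\nu\|_1\le\sqrt{2D_\lambda(\mu,\nu)}+D_\lambda(\mu,\nu)/\lambda$.

(b) For a random $\nu$, $D_\lambda(\mu,\mathbb E\nu)\le2\,\mathbb ED_\lambda(\mu,\nu)$.

(c) $\sum_o\sqrt{\mu(o)\nu(o)}\le1-D_1(\mu,\nu)/4$.

(d) $\mathbb E_\mu\psi_{\mu,\nu}=D_\lambda(\mu,\nu)/(2\lambda)$ and $\mathbb E_\mu\psi_{\mu,\nu}^2\le D_\lambda(\mu,\nu)/\lambda^2$.

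*Proof.* (a) Split $\sum(\mu+\nu)|\xi|$ according to whether $|\xi|\le\lambda$, and apply Cauchy–Schwarz to the first part.

(b) Let $h(x)=x^2$ for $|x|\le\lambda$ and $h(x)=2\lambda|x|-\lambda^2$ otherwise. This convex function lies between $\min\{x^2,\lambda|x|\}$ and twice that quantity. Its perspective $(\mu+\nu)h(\xi)$ is jointly convex, so Jensen's inequality applies.

(c) Use $(\mu-\nu)^2/(\mu+\nu)\le2(\sqrt\mu-\sqrt\nu)^2$.

(d) We have $\xi\chi=\min\{\xi^2,\lambda|\xi|\}/\lambda$ and $\mathbb E_\mu\psi=\frac12\sum(\mu+\nu)\xi\chi$. Since $\psi$ is $\chi$ centered under $(\mu+\nu)/2$, we also have $\mathbb E_\mu\psi^2\le\sum(\mu+\nu)\chi^2$. Finally, $\chi^2\le\xi\chi/\lambda$. ∎

**Lemma 2 (Averaging Posteriors).** Use the Bayes rule with $\beta=1-\varepsilon$. Let $Z_j=\sum_tD_1^{q_t}(P^*,\bar P_t)$ in agent $j$'s honest run. Then

$$\mathbb E\Big[\frac1{|\mathcal G|}\sum_{j\in\mathcal G}Z_j\Big]\le\Lambda.$$

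*Proof.* For any nonnegative $x_1,\dots,x_M$,

$$\prod_j(1-\beta+\beta x_j)\ge\varepsilon^{M-|\mathcal G|}(1-\varepsilon)^{|\mathcal G|}\prod_{j\in\mathcal G}x_j,$$

with $0^0=1$. For $\varepsilon>0$ we have $(M-|\mathcal G|)\log(1/\varepsilon)\le M\varepsilon\log(1/\varepsilon)\le M(1-\varepsilon)\le|\mathcal G|$. Hence, pathwise,

$$\sum_{j\in\mathcal G}\log x_j\le\log\prod_{j=1}^M(1-\beta+\beta x_j)+|\mathcal G|\log\frac e{1-\varepsilon}.\tag{7}$$

We apply (7) twice. First take $x_j=v_j(P^*)/w_j(P^*)$, using the actual messages. The product equals $w_{M+1}(P^*)/w_1(P^*)\le|\mathcal P|$. For honest $j$, $x_j$ equals the likelihood ratio of the honest run,

$$R_j=\prod_t\frac{P^*(\pi_t)(o_t)}{\bar P_t(\pi_t)(o_t)}.$$

Next take $x_j=U_j:=e^{Z_j/4}R_j^{-1/2}$. Applying Lemma 1(c) at each episode shows that $U_j$ has mean at most $1$ given the history before turn $j$. So $\Phi=\prod_j(1-\beta+\beta U_j)$ has mean at most $1$.

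Since $Z_j=2\log R_j+4\log U_j$ and $\log\Phi\le\Phi$,

$$\sum_{j\in\mathcal G}Z_j\le2\log|\mathcal P|+4\Phi+6|\mathcal G|\log\frac e{1-\varepsilon}.$$

Divide by $|\mathcal G|\ge(1-\varepsilon)M$ and take expectations. ∎

**Lemma 3 (Progress under the Clipped Rule).** Let $\lambda\le1/2$. Consider an honest run of the clipped rule from a fixed $w_j$ of full support, and put $S=S_{T+1}(P^*)$. Then

$$\Pr\big(D_\lambda^{q_\tau}(P^*,\bar P_\tau)>\lambda^2/T\big)\le\frac{192}{\lambda^2}\,\mathbb E\log(1+\lambda S).$$

*Proof.* Let $b_t=\mathbb E_{P'\sim u_t}D_\lambda^{q_t}(P^*,P')$ if $P^*$ is live at time $t$, and $b_t=0$ otherwise. Put $z=\mathbb E\sum_tb_t$.

By Lemma 1(d) and Jensen's inequality, the $t$-th increment of the score of $P^*$ has conditional mean $b_t/(16\lambda)$ and conditional second moment at most $b_t/(64\lambda^2)$. Live scores have absolute value at most $1/2$. Expanding the square at each step gives

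$$\mathbb ES=\frac z{16\lambda},\qquad\mathbb ES^2\le\frac z{16\lambda}+\frac z{64\lambda^2}\le\frac{3z}{64\lambda^2}.$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain $\mathbb E\log(1+\lambda S)\ge z/64$.

The probability that $P^*$ is ever frozen is at most $4\mathbb ES^2\le z/\lambda^2$. By Markov's inequality, $\Pr(b_\tau>\lambda^2/(2T))\le2z/\lambda^2$. Outside these two events, Lemma 1(b) gives $D_\lambda^{q_\tau}(P^*,\bar P_\tau)\le\lambda^2/T$. The probability in the lemma is thus at most $3z/\lambda^2$. ∎

***Proof of Theorem 1.*** Say that a run *fails* if $D_\lambda^{q_\tau}(P^*,\bar P_\tau)>\lambda^2/T$. By (2), a run that does not fail has output gap at most $\mathsf{dec}(\lambda,T)$.

Suppose $C_0\sigma\le1/2$, so that $\varepsilon\le1/2$ and every $w_j$ has full support. Let $S^j$ be the final score of $P^*$ in agent $j$'s honest run. An honest message changes $\log w(P^*)$ by $\log(1+\lambda S^j)\le\lambda$. Any message changes it by at least $\log(1-\lambda)\ge-2\lambda$. The total change is at most $\log|\mathcal P|$, so

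$$\sum_{j=1}^M\log(1+\lambda S^j)\le\log|\mathcal P|+3\lambda\varepsilon M.$$

Lemma 3 now bounds the expected number of failing runs. A random honest agent fails with probability at most

$$\frac{192(\log|\mathcal P|+3\lambda\varepsilon M)}{\lambda^2(1-\varepsilon)M}\le\frac{192}{C_0^2}+\frac{1152}{C_0}<0.1.$$

Suppose instead $C_0\sigma>1/2$. Then $\lambda=\sqrt{10\Lambda}\ge1$, so $D_\lambda=D_1$. By Lemma 2 and Markov's inequality, a random honest agent fails with probability at most $\Lambda/\lambda^2=0.1$. Considering $\varepsilon\le1/2$ and $\varepsilon>1/2$ separately gives $\log\frac e{1-\varepsilon}\le2+4\sigma^2$. Hence $\Lambda\le12+32\sigma^2$, and $\lambda\le C\sigma$.

In both cases, monotonicity in $\lambda$ completes the proof. ∎

For the lower bound, the adversary makes the whole interaction look as if it came from a reference environment. Coupling each episode separately would cost a sum of total variation distances, which is too much. The next lemma lets agents who are already corrupted offset the later observations of honest ones.

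**Lemma 4 (Online Simulation).** Fix a protocol, environments $P,\bar P$, and $\lambda\in(0,1]$. Let $q$ be the law of a uniformly chosen one of the $MT$ policies played in an uncorrupted run in $\bar P$. When the truth is $P$, there is an adversary with no budget limit such that:

(a) Every agent follows the protocol on a record of outcomes, which are genuine as long as the agent is uncorrupted. The joint record, including all coins, has exactly the law of an uncorrupted run in $\bar P$.

(b) The expected number of corrupted agents is at most $M\big(\lambda/2+2TD_\lambda^q(P,\bar P)/\lambda\big)$.

*Proof.* Process simultaneous episodes in a fixed order. The adversary keeps a number $m_j\in[0,1]$ for each agent, initially $1$. It maintains the following invariant: given the record so far, the agents are uncorrupted independently, with probabilities $m_j$.

Suppose agent $j$ is to play $\pi$. Write $m=m_j$, $\mu=P(\pi)$ and $\nu=\bar P(\pi)$.

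- If the agent is uncorrupted, it draws $o\sim\mu$. With probability $\min\{1,\nu(o)/(m\mu(o))\}$ it is left alone and records $o$. Otherwise it is corrupted.
- If the agent is corrupted, now or earlier, it records a fresh draw from the distribution proportional to $(\nu-m\mu)_+$.

Given the record, the probability of remaining uncorrupted and recording $o$ is $\min\{m\mu(o),\nu(o)\}$. The remaining probability is $\sum(\nu-m\mu)_+$. So the recorded outcome has law $\nu$. The step depends on no other agent's status. By Bayes' rule, the invariant is therefore preserved with

$$m'=\min\{1,\ m\mu(o)/\nu(o)\}.\tag{8}$$

This proves (a).

For (b), let $\phi(x)$ equal $0$ for $x\le0$, $x^2/(2\lambda)$ for $0\le x\le\lambda$, and $x-\lambda/2$ for $x\ge\lambda$. Its derivative lies in $[0,1]$ and is $(1/\lambda)$-Lipschitz. Hence

$$\phi(x+y)\le\phi(x)+\phi'(x)y+\min\{y^2/(2\lambda),|y|\}.$$

By (8), $\phi(1-m')=\phi(1-m+y)$ with $y=m(1-\mu(o)/\nu(o))$. Also $\mathbb E_\nu y=m\,\mu(\{\nu=0\})$. Therefore

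$$\mathbb E_\nu\phi(1-m')-\phi(1-m)\le\sum_o\min\Big\{\frac{(\mu-\nu)^2}{2\lambda\nu},\ |\mu-\nu|\Big\}\le\frac2\lambda D_\lambda(\mu,\nu),$$

where a term with $\nu(o)=0$ is read as $\mu(o)$. The last inequality holds term by term. If $\mu\le3\nu$, use $\mu+\nu\le4\nu$. If $\mu>3\nu$, use $|\xi|>1/2$ and $\lambda\le1$.

Summing over all episodes bounds the expected final value of $\sum_j\phi(1-m_j)$ by $2MTD^q_\lambda(P,\bar P)/\lambda$. The expected number of corrupted agents is $\mathbb E\sum_j(1-m_j)$, and $x\le\lambda/2+\phi(x)$. ∎

**Lemma 5 (From Success Probability to the DEC).** Fix $\bar P$, a distribution $q$, and a random distribution $\hat p$ on $\Pi$. Suppose $\Pr(\mathrm{gap}_P(\hat p)\le\eta)\ge3/4$ for every $P\in\mathcal P$ with $D_\lambda^q(P,\bar P)\le2\lambda^2/T$. Then the min–max in (2) for $\bar P$ is at most $\eta+14\lambda/\sqrt T$.

*Proof.* Let $\kappa$ be a median of $J_{\bar P}(\hat p)$. Take

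$$q'=\tfrac12(q+\mathbb E\hat p),\qquad p=\mathbb E[\hat p\mid J_{\bar P}(\hat p)\ge\kappa].$$

Suppose $D_\lambda^{q'}(P,\bar P)\le\lambda^2/T$. The divergence is then at most $2\lambda^2/T$ under both $q$ and $\mathbb E\hat p$. Rewards lie in $[0,1]$, so Lemma 1(a) and Jensen's inequality give

$$\mathbb E|J_P(\hat p)-J_{\bar P}(\hat p)|\le\lambda/\sqrt T+\lambda/T\le s:=2\lambda/\sqrt T.$$

With probability at least $3/4-1/5>1/2$, we thus have $J_{\bar P}(\hat p)\ge J_P^*-\eta-5s$. Hence $\kappa\ge J_P^*-\eta-5s$. The event defining $p$ has probability at least $1/2$, so $J_P(p)\ge\kappa-2s$. It follows that $\mathrm{gap}_P(p)\le\eta+7s$. ∎

***Proof of Theorem 2.*** Take a protocol with accuracy $\eta$, a reference $\bar P$, and $\lambda=\varepsilon/100$. Run the protocol in $\bar P$ without corruption. Let $q$ be as in Lemma 4, and let $\hat p$ be the output of a uniformly random agent.

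Suppose $D_\lambda^q(P,\bar P)\le2\lambda^2/T$. The adversary of Lemma 4 corrupts at most $4.5\lambda M=0.045\,\varepsilon M$ agents in expectation. Make it legal by stopping it before it exceeds its budget. This changes the run with probability at most $0.045$.

A uniformly random agent is corrupted with probability at most $0.045$, and otherwise it is a uniformly random honest agent. By Lemma 4(a) and the accuracy guarantee,

$$\Pr(\mathrm{gap}_P(\hat p)\le\eta)\ge0.9-0.09>3/4.$$

Apply Lemma 5 and take the supremum over $\bar P$. ∎

***Proof of Theorem 3(a).*** Fix $\bar P$, and put $x=\lambda^2/T$ and $\eta=CH\lambda\sqrt{d/T}$. By Lemma 5, applied to a point mass at $\pi\sim p$, it suffices to find $p,q$ with

$$\Pr_{\pi\sim p}(\mathrm{gap}_P(\pi)>\eta)-\frac{D^q_\lambda(P,\bar P)}{16x}\le\frac18\qquad\text{for all }P\in\mathcal P.$$

The left side is linear in $(p,q)$. By the minimax theorem, it is enough to achieve this on average under each prior $\omega$ on $\mathcal P$.

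Write $f_P=Q_P^*$ and $\pi_P=\pi_{f_P}$. Let $p=q$ be the law of $\pi_P$ for $P\sim\omega$. Put $y=\mathbb E_\omega D_\lambda^q(P,\bar P)$. The claim is immediate if $y\ge16x$, so assume $y<16x$.

Let $N=64d$, and draw $P',P_0,\dots,P_N$ independently from $\omega$. Given $P'$, factor its Bellman error matrix as $\mathcal E_{P'}(g,f)=\langle X(g),W(f)\rangle$ in $\mathbb R^d$. The vectors $X_i=X(f_{P_i})$ are exchangeable, and their leverage scores $X_i^\top(\sum_lX_lX_l^\top)^\dagger X_i$ sum to at most $d$. With probability at least $31/32$, the score of $X_0$ is therefore at most $1/2$.

On that event, $\langle X_0,W\rangle^2\le\sum_{i\ge1}\langle X_i,W\rangle^2$ for every $W$. Take $W=W(f_{P_0})$. Since $\ell_{f_{P_0}}$ has mean zero in $P_0$, (4) gives

$$J^*_{P_0}-J_{P'}(\pi_{P_0})\le H\Big(\sum_{i=1}^N\|P'(\pi_{P_i})-P_0(\pi_{P_i})\|_1^2\Big)^{1/2}.$$

Use the triangle inequality through $\bar P$, then Lemma 1(a). The right side has mean at most $2H(\sqrt{2Ny}+Ny/\lambda)$. Because $T\ge d$, this is at most $\eta/64$ for large $C$.

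Thus $J^*_{P_0}-J_{P'}(\pi_{P_0})\le\eta/2$ with probability at least $15/16$. The same holds with $P_0$ and $P'$ exchanged. Adding the two inequalities gives

$$\mathrm{gap}_{P_0}(\pi_{P'})+\mathrm{gap}_{P'}(\pi_{P_0})\le\eta$$

with probability at least $7/8$. Both gaps are nonnegative, which proves the claim. ∎

***Proof of Theorem 3(b).*** Policies $\pi$ and environments $\theta$ range over $\{1,\dots,a\}^k$. The reward is Bernoulli with mean

$$\tfrac12+\tfrac\Delta k\,|\{i:\pi_i=\theta_i\}|.$$

Bellman errors are linear in the one-hot encoding of $\pi$, so the rank is at most $ka$. Draw $\theta$ uniformly. Call an output *successful* if its gap is at most $\Delta/4$. Equivalently, it matches at least $3/4$ of the coordinates on average.

First consider a single learner with $n$ episodes and $\Delta\le c\sqrt{dk/n}$. Fix $i$, and compare $\theta$ with the environment in which coordinate $i$ earns no bonus. The latter does not depend on $\theta_i$. An episode contributes at most $6(\Delta/k)^2$ to the KL divergence if $\pi_i=\theta_i$, and zero otherwise. Taking expectations under the modified environment and averaging over $\theta_i$, the divergence is at most $6n\Delta^2/(dk)\le6c^2$.

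For small $c$, Pinsker's inequality bounds the probability of matching coordinate $i$ by $1/a+1/16\le9/16$. By Markov's inequality, the learner succeeds with probability at most $3/4$.

*Case 1.* Corrupt $\lfloor\varepsilon M\rfloor$ fixed agents and let them follow the protocol on fair coin flips. The protocol is then a single learner with $\lceil(1-\varepsilon)M\rceil T$ episodes.

*Case 2.* Give each agent $j$ an independent uniform $\theta^j$. Corrupt those with $\theta^j\ne\theta$, and let them follow the protocol in $\theta^j$. The other agents' environments are independent of $\theta^j$, so agent $j$ is a single learner for $\theta^j$ with $T$ episodes.

The expected number of successful honest agents is thus at most $\frac34M/a^k$. By a Chernoff bound, $|\mathcal G|\ge0.9M/a^k\ge(1-\varepsilon)M$ except with probability $0.01$. In that exceptional event, corrupt nobody. The success probability is at most $0.01+0.75/0.9<0.9$.

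*Case 3.* Let $\bar P$ give fair coin flips. Corrupt each agent in advance, independently with probability $\varepsilon'=\varepsilon/100$. Run the simulation of Lemma 4 from $m_j=1-\varepsilon'$. Its invariant holds initially, so the record has the law of a run in $\bar P$ and is independent of $\theta$. A random agent therefore succeeds with probability at most $(1/a)/(3/4)\le2/3$.

It remains to show that further corruptions are unlikely. Each policy played matches a $\mathrm{Binomial}(k,1/k)$ number of coordinates. With probability $0.99$, all $MT$ such numbers are at most $L=C\log(2MT)$. Until this bound is violated, the likelihood ratios in (8) have the form $1+b_ty_t$. Here the $y_t$ are fair signs, and $0\le b_t\le b:=2\Delta L/k$ is predictable given $\theta$.

By Azuma's maximal inequality, with probability $0.99$ all agents' partial sums of $b_ty_t$, up to that time, are at most $b\sqrt{2TL}$. On these two events, for small $c$,

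$$m_j\,\mu(o)/\nu(o)\le(1-\varepsilon')\exp\big(b\sqrt{2TL}+b\big)\le1$$

at every step, so no new agent is corrupted. The initial set is within budget with probability at least $0.99$. The simulation thus agrees with a legal static adversary with probability at least $0.97$. A random agent is initially corrupted with probability at most $0.01$. Hence a random honest agent succeeds with probability at most $2/3+0.04<0.9$. ∎

***Proof of Theorem 4.*** The server runs (5) on $\mathcal F$, starting from uniform weights. Set

$$\beta=\frac1{M+1},\quad\rho=\beta\,(e|\mathcal F|)^{-1/F},\quad\zeta=\frac\eta{4\sqrt K},\quad n=\Big\lceil\frac{2H^2}{\zeta^2}\log\frac{6K^2M}{\rho\delta}\Big\rceil.$$

An agent who receives $w$ starts with all of $\mathcal F$ as survivors. For $k=1,\dots,K$, it does the following.

1. If the survivors have $w$-mass below $\rho$, let $\mathcal U$ be the set of survivors, output any policy, and stop.
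2. Order the survivors by decreasing $V_f$. Draw $g_k$ from $w$ conditioned on the shortest prefix of mass at least $\rho$.
3. Play $\pi_{g_k}$ for $n$ episodes, and let $\hat{\mathcal E}_k(f)$ be the empirical mean of $\ell_f$.
4. If $\hat{\mathcal E}_k(g_k)\le\eta-\zeta$, let $\mathcal U$ be the set of survivors with $V_f>V_{g_k}$, output $\pi_{g_k}$, and stop. Otherwise discard every $f$ with $|\hat{\mathcal E}_k(f)|>\zeta$.

If it never stops, it outputs any policy and sets $\mathcal U=\emptyset$. It uploads $w(\cdot\mid\mathcal U)$, or $w$ if $\mathcal U$ is empty. By construction $w(\mathcal U)<\rho$. The number of episodes is at most $Kn$, which is the stated bound.

*Estimation errors.* Let $\mathcal B_k=\{f:|\hat{\mathcal E}_k(f)-\mathcal E(g_k,f)|>\zeta\}$. By Hoeffding's inequality, any $f$ fixed before the $k$-th batch lies in $\mathcal B_k$ with probability at most $\delta'=\rho\delta/(3K^2M)$. This applies to $Q^*$ and to $g_k$, and it gives $\mathbb Ew(\mathcal B_k)\le\delta'$.

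Each $g_k$ is drawn from a distribution bounded by $w/\rho$. So $\Pr(g_k\in\mathcal B_l)\le\delta'/\rho$ for $l<k$. With probability at least $1-\delta$, all $M$ honest runs therefore satisfy $Q^*,g_k\notin\mathcal B_l$ for all $l\le k$. We work on this event, on which $Q^*$ is never discarded.

*Every run stops.* Otherwise, for all $l<k\le K$ we have $|\mathcal E(g_l,g_k)|\le2\zeta$, and for all $k$ we have $\mathcal E(g_k,g_k)>\eta-2\zeta\ge\eta/2$.

Choose a basis of maximal volume among the rows of $\mathcal E$. By Cramer's rule, this gives $\mathcal E(g,f)=\langle X(g),W(f)\rangle$ with $X(g)\in[-1,1]^d$ and $W(f)\in[-H,H]^d$. Put $\gamma=4\zeta^2/(dH^2)$ and $\Sigma_k=\gamma I+\sum_{l<k}X(g_l)X(g_l)^\top$. Then

$$\|W(g_k)\|_{\Sigma_k}^2\le4K\zeta^2=\eta^2/4,$$

so $\|X(g_k)\|_{\Sigma_k^{-1}}>1$. The determinant of $\Sigma_k$ thus at least doubles at each step. Bounding the determinant by the trace gives $2^K\le(1+4K^2dH^2/\eta^2)^d$. This is false when the constant in $K$ is large enough.

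*Few agents fail.* Suppose an honest agent's output is not $\eta$-optimal. If it stopped in Step 1, then $Q^*\in\mathcal U$. If it stopped in Step 4, then (4) gives $V_{g_k}\le J(\pi_{g_k})+\eta<V_{Q^*}$, and again $Q^*\in\mathcal U$.

Its message therefore multiplies $w(Q^*)$ by at least $\beta/\rho=(e|\mathcal F|)^{1/F}$. Every other message multiplies it by at least $1-\beta$, and $(1-\beta)^M\ge1/e$. If $F'$ honest agents fail, then $e^{-1}(e|\mathcal F|)^{F'/F}\le|\mathcal F|$. Hence $F'\le F$. ∎

## VI. Conclusion

With enough agents, the clipped DEC determines the cost of federated RL under adaptive corruption for every finite class of environments. One message per agent suffices, and there is no breakdown at $\varepsilon=1/2$. Three questions remain open: computationally efficient protocols for structured classes, a characterization for every class under static corruption, and matching bounds for every class when $M<\log|\mathcal P|/\varepsilon^2$. The last includes the single-agent problem.
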